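\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\MGM}{\mathit{MGM}}
\newcommand{\nz}[1]{\|#1\|_{\mathbb{Z}}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sep}{sep}

\begin{document}

\title[V-cycle convergence with arbitrarily located zeros]{V-cycle convergence for DCT-III matrices\\ with arbitrarily located zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the V-cycle for DCT-III matrices generated by a nonnegative polynomial symbol. For every univariate symbol of degree $k$ we construct a V-cycle that stays in the DCT-III algebra, uses one Richardson step per level, and has a convergence rate bounded in terms of $k$ alone. Its coarsening factors are bounded primes chosen from the symbol, and the matrix size must be a multiple of their product. Optimal convergence is also proved for multivariate symbols with finitely many elliptic zeros at arbitrary locations. If the size is halved at each level, linear cost is still attained for almost all locations, by letting the work per unknown grow on the coarse levels. With bounded stencils and smoothing, and a single zero $\pi\theta\in(0,\pi)$ with $\theta$ not a dyadic rational, we find the exact order of the best rate for halving. It is bounded away from one if and only if the runs of equal binary digits of $\theta$ are bounded.
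\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Multigrid methods for Toeplitz matrices and for trigonometric matrix algebras are designed from the generating function, or symbol. The rule goes back to Fiorentino and Serra \cite{FS}: the symbol of the projector must vanish at the mirror points of the zeros, that is, at the frequencies which the coarse grid cannot tell apart from them. Optimality of the V-cycle for the circulant, Hartley and $\tau$ algebras was proved in \cite{ADS,AD}.

The DCT-III algebra corresponds to reflecting boundary conditions. A two-grid method for it was analyzed in \cite{CST}. Tablino Possio \cite{TP} then proved that the V-cycle is optimal for a univariate polynomial symbol whose only zero is at the origin, and treated a zero at $\pi$ by reduction to this case. She left open the case of zeros at general locations.

Later work relaxed the conditions on the projector \cite{BDHK}, related them to subdivision schemes \cite{CDRT}, and extended them to matrix-valued symbols \cite{BDFF}. The V-cycle theorems that we know in this area concern one fixed symbol with a single zero on the torus; see \cite[Proposition 7]{D}, \cite[Theorem 3.4]{CDRT} and \cite[\S 4]{BDFF}. Algorithms for several zeros are discussed in \cite{HS}. Donatelli, Serra-Capizzano and Sesana \cite{DSS} showed that a fixed coarsening factor larger than two can handle a zero that lies at a mirror point of another, and analyzed the two-grid method and the W-cycle; see also \cite[Remark 3.2]{CDRT}.

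For DCT-III matrices several zeros cannot be avoided. The symbol is even, so a zero $x^0\in(0,\pi)$ is accompanied by $-x^0$. After $s$ halvings these zeros have moved to $\pm2^sx^0$, and each may come arbitrarily close to the mirror point of the other. Our aim is to overcome this obstruction and to measure its effect. We use the notion of optimality adopted in \cite{TP}.

\begin{defn}\label{defn:opt}
An iterative method for a family of linear systems is \emph{optimal} if one iteration costs at most a constant times a matrix-vector product, and a prescribed error reduction takes a number of iterations that is bounded over the family.
\end{defn}

Errors are measured in the energy norm. In all our results the coarse matrices are Galerkin products and are DCT-III matrices with a scalar polynomial symbol.
\begin{itemize}
\item For \emph{every} nonzero nonnegative even univariate symbol of degree at most $k$, there is an optimal V-cycle with one Richardson step per level and contraction number at most $1-(k+1)^{-Ck}$. Nothing is assumed on the number, order, position or clustering of zeros and near-zeros. The coarsening factors are bounded primes that depend on the symbol and on the level, and the size must be a multiple of their product. In several variables the same construction is optimal for finitely many elliptic zeros at arbitrary locations (Theorem \ref{thm:main}).
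\item For almost all locations of elliptic zeros, optimality is also attained with halving. Here the degree of the projector and the number of smoothing steps grow subexponentially with the level (Theorem \ref{thm:ae}).
\item Let a univariate symbol have in $[0,\pi]$ the single zero $\pi\theta$, of order $2q$, where $\theta$ is not a dyadic rational. With $L$ halvings, and with projectors and smoothers of bounded degree in the algebra, the best gap between the contraction number and one has the exact order $\min_{1\le t\le L}\operatorname{dist}(2^t\theta,\Z)^{2q}$. For almost every $\theta$ this is $L^{-2q+o(1)}$ (Theorem \ref{thm:rate}). So the scheme of \cite{TP} has to be modified if general zeros are to be covered.
\end{itemize}

In \S\ref{sec:mg} we prove an abstract V-cycle bound, and in \S\ref{sec:dct} we express its hypothesis through symbols. The optimality theorems are proved in \S\ref{sec:opt}, and the exact rate for halving in \S\ref{sec:halving}. Operation counts and concluding remarks are in \S\ref{sec:cost}.

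\section{Multi-grid methods}\label{sec:mg}

Let $A=A_0$ be real, symmetric and positive semidefinite. Given real matrices $P^s_{s+1}$, called projectors, put
\[
A_{s+1}=P^s_{s+1}A_s(P^s_{s+1})^T,\qquad P^s_t=P^{t-1}_t\cdots P^s_{s+1},\qquad P^s_s=I .
\]
On a level $s<L$ the V-cycle performs pre-smoothing, restricts the residual by $P^s_{s+1}$, calls itself once with zero initial guess, corrects by means of $(P^s_{s+1})^T$, and performs post-smoothing. On level $L$ it applies the pseudoinverse of $A_L$. We write $\MGM$ for the iteration matrix, $\|\cdot\|$ for the Euclidean norm, and $\|\MGM\|_A$ for the operator seminorm induced by $\|e\|_A=\|A^{1/2}e\|$.

Singular $A$ is allowed, the system being then assumed consistent. This also covers the Strang correction used in \cite{TP}. That correction changes $A$ only on its kernel, where the solution is explicit.

Let $W_s=A^{1/2}(P^0_s)^T$, so that $A_s=W_s^TW_s$, and let $\Pi_s$ be the orthogonal projection onto $\ran W_s$. These ranges decrease with $s$, and $\ran W_0=\ran A$. We follow the error $e$ through the variable $A^{1/2}e\in\ran A$. In this variable a smoothing iteration $I-BA_s$ on level $s$ acts as $I-W_sBW_s^T$, and the coarsest solve acts as $I-\Pi_L$. Thus $\|\MGM\|_A$ is the norm on $\ran A$ of the product $E$ of these factors, applied in the order of execution.

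The \emph{Richardson V-cycle} has no pre-smoothing and has $\nu_s$ post-smoothing steps with $B=\omega_sI$, where $\omega_s>0$ and $\omega_sA_s\le I$. For this cycle
\[
E=(I-K_0)^{\nu_0}\cdots(I-K_{L-1})^{\nu_{L-1}}(I-\Pi_L),\qquad K_s=\omega_sW_sW_s^T,
\]
and $0\le K_s\le I$. Nonexpansive pre-smoothing multiplies $E$ on the right by a contraction, so it preserves every upper bound on $\|\MGM\|_A$ given below.

For $t_j=j$ the next theorem is the classical bound of McCormick \cite{M} and of Ruge and St\"uben \cite{RS}. In \S\ref{sec:halving} we shall need to skip some levels.

\begin{thm}\label{thm:abstract}
Let $0=t_0<t_1<\dots<t_J=L$. Assume, for $0\le j<J$, that $\nu_{t_j}\ge1$ and $\Pi_{t_j}-\Pi_{t_{j+1}}\le\gamma_jK_{t_j}$. Then the Richardson V-cycle satisfies
\[
\|\MGM\|_A^2\le\frac{\Gamma}{1+\Gamma},\qquad
\Gamma=\max_j\Big(\frac{\gamma_j}{2\nu_{t_j}}+\sum_{t_j<s<t_{j+1}}\nu_s\Big).
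\]
\end{thm}

\begin{proof}
Let $v_0\in\ran A$ and $v_{s+1}=(I-K_s)^{\nu_s}v_s$, so that $E^Tv_0=(I-\Pi_L)v_L$. Fix $j$ and write $s=t_j$, $t=t_{j+1}$ and $\mu=\sum_{s<r<t}\nu_r$. On $[0,1]$ we have $2\nu\lambda(1-\lambda)^{2\nu}\le1-(1-\lambda)^{2\nu}$. Hence
\[
\|(\Pi_s-\Pi_t)v_{s+1}\|^2\le\gamma_j\langle K_sv_{s+1},v_{s+1}\rangle
\le\frac{\gamma_j}{2\nu_s}\big(\|v_s\|^2-\|v_{s+1}\|^2\big).
\]
A single step $u'=(I-K_r)u$ satisfies $\|u-u'\|^2\le\|u\|^2-\|u'\|^2$. Therefore
\[
\|v_t-v_{s+1}\|^2\le\mu\big(\|v_{s+1}\|^2-\|v_t\|^2\big).
\]
Since $v_L-v_t\in\ran\Pi_t$, the triangle and Cauchy--Schwarz inequalities give
\[
\|(\Pi_s-\Pi_t)v_L\|^2=\|(\Pi_s-\Pi_t)v_t\|^2\le\Gamma\big(\|v_s\|^2-\|v_t\|^2\big).
\]
Summing over $j$, we get $\|E^Tv_0\|^2\le\Gamma(\|v_0\|^2-\|v_L\|^2)\le\Gamma(\|v_0\|^2-\|E^Tv_0\|^2)$.
\end{proof}

\section{Multi-grid methods for DCT-III matrices}\label{sec:dct}

Let $\T=\mathbb{R}/2\pi\Z$, and write $|x-x'|$ for the Euclidean distance on $\T^d$. A \emph{symbol} is a real trigonometric polynomial on $\T^d$ that is even in each variable. Its degree is the largest degree in a single variable. For $x\in\{0,\pi/m,\dots,(m-1)\pi/m\}^d$, let $u_x$ be the unit vector proportional to
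\[
\Big(\prod_{i=1}^d\cos(j_ix_i)\Big)_{j\in\{1/2,\,3/2,\,\dots,\,m-1/2\}^d}.
\]
These vectors form an orthonormal basis. The DCT-III matrix $C_m(f)$, of order $m^d$, is defined by $C_m(f)u_x=f(x)u_x$. From now on $A=C_m(f)$, where $f=f_0$ is a nonzero nonnegative symbol.

Let $g_0,g_1,\ldots\ge2$ be integers, called coarsening factors. Put $n_s=g_0\cdots g_{s-1}$, with $n_0=1$. We assume that $n_L$ divides $m$, and set $m_s=m/n_s$. The projectors are
\[
P^s_{s+1}=T_s\,C_{m_s}(p_s).
\]
Here $p_s$ is a nonzero symbol, and the cutting operator $T_s$ sums the entries over disjoint cubes of side $g_s$ and multiplies by $g_s^{-d/2}$. For $g_s=2$ this is the projector of \cite{CST,TP}.

The \emph{fiber} of $y\in\T^d$ is $\Omega_g(y)=\{x\in\T^d:gx=y\}$. We also put
\begin{equation}\label{eq:D}
D_g(x)=\prod_{i=1}^d\Big(\frac{\sin(gx_i/2)}{g\sin(x_i/2)}\Big)^2
=\prod_{i=1}^d\frac1{g^2}\prod_{l=1}^{g-1}\big|e^{\mathrm i(x_i+2\pi l/g)}-1\big|^2
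\end{equation}
and
\[
\Phi_{s,t}(x)=\prod_{r=s}^{t-1}\big(D_{g_r}p_r^2\big)\Big(\frac{n_r}{n_s}x\Big).
\]
As $D_g$ is a normalized Fej\'er kernel, $\sum_{x\in\Omega_g(y)}D_g(x)=1$.

It is convenient to extend vectors by reflection. Consider the functions on $(\frac12+\Z)^d$ with period $2m$ in each variable, with the inner product given by $2^{-d}$ times the sum over a period. Our vectors correspond isometrically to the functions that are even in each variable. An orthonormal basis of the periodic space consists of the functions $e_x(j)=m^{-d/2}e^{\mathrm ix\cdot j}$, with $x\in(\pi/m)\Z^d$ taken modulo $2\pi$. A change of representative changes at most the sign of $e_x$. The matrix $C_m(f)$ extends to the convolution $e_x\mapsto f(x)e_x$, and $T_s$ extends by the same summation rule. Both extensions commute with the reflections.

The following lemma is due to \cite{CST} for $g_s=2$; its circulant analogue is in \cite{DSS}.

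\begin{lem}\label{lem:structure}
Let $s<t$ and $g=n_t/n_s$. Then $P^s_te_x=\tau(x)e_{gx}$, where $\tau$ is a real even function on $\mathbb{R}^d$ with $\tau^2=\Phi_{s,t}$. Moreover $A_t=C_{m_t}(f_t)$, where the nonnegative symbols $f_t$ satisfy
\begin{equation}\label{eq:ft}
f_t(y)=\sum_{x\in\Omega_g(y)}\Phi_{s,t}(x)f_s(x),\qquad
\deg f_{s+1}\le\tfrac12\deg f_s+\deg p_s+1 .
\end{equation}
\end{lem}

\begin{proof}
Summing a geometric progression in each variable gives
\[
T_se_x=\prod_i\frac{\sin(g_sx_i/2)}{g_s\sin(x_i/2)}\;e_{g_sx},
\]
which proves the first claim. It follows that $(P^s_t)^Te_y=\sum_{x\in\Omega_g(y)}\pm\Phi_{s,t}(x)^{1/2}e_x$, and this gives the formula for $f_t$. Summation over $\Omega_{g_s}(y)$ retains only the frequencies divisible by $g_s$, and divides them by $g_s$. So $\deg f_{s+1}\le(\deg f_s+2\deg p_s+g_s-1)/g_s$.
\end{proof}

In the Richardson V-cycle we always take $\omega_s=1/\|f_s\|_\infty$. For $s<t$ and $g=n_t/n_s$ define the weights
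\[
w_{s,t}(x)=\frac{\Phi_{s,t}(x)f_s(x)}{f_t(gx)}\in[0,1],
\]
with $w_{s,t}(x)=0$ if $f_t(gx)=0$. Then put
\begin{equation}\label{eq:gamma}
\gamma_{s,t}=\|f_s\|_\infty\sup_{y\in\T^d}\
\sum_{x\in\Omega_g(y),\ f_s(x)>0}\frac{1-w_{s,t}(x)}{f_s(x)} .
\end{equation}
These quantities depend only on the symbols and the factors, so they also make sense for $t>L$. The next proposition extends the computation with $2\times2$ blocks in \cite{TP}.

\begin{prop}\label{prop:approx}
The number $\gamma_{s,t}$ is nondecreasing in $t$. If it is finite and $t\le L$, then $\Pi_s-\Pi_t\le\gamma_{s,t}K_s$.
\end{prop}

\begin{proof}
By \eqref{eq:ft} we have $f_{t+1}(g_ty)\ge\Phi_{t,t+1}(y)f_t(y)$, so $w_{s,t+1}\le w_{s,t}$. Each fiber for the pair $(s,t)$ lies in a fiber for $(s,t+1)$. This proves monotonicity.

Let $\Pi'$ and $\Pi''$ be the orthogonal projections onto the ranges of $A_s$ and of $A_s^{1/2}(P^s_t)^T$. Write $W_s=UA_s^{1/2}$, with $U$ a partial isometry whose initial space is $\ran A_s$. Then $\Pi_s-\Pi_t=U(\Pi'-\Pi'')U^T$ and $K_s=\omega_sUA_sU^T$. So it suffices to prove $\Pi'-\Pi''\le\gamma_{s,t}\omega_sA_s$. All operators commute with the reflections, so we may prove this in the periodic space.

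There both sides split into blocks indexed by fibers, and both vanish on the $e_x$ with $f_s(x)=0$. On the remaining $e_x$ of a fiber, $A_s$ has the block $F=\operatorname{diag}(f_s(x))$. The block of $\Pi'-\Pi''$ is $I-\xi\xi^T\ge0$, where $\xi_x^2=w_{s,t}(x)$. The positive semidefinite matrix $F^{-1/2}(I-\xi\xi^T)F^{-1/2}$ has norm at most its trace, which is the sum in \eqref{eq:gamma}.
\end{proof}

\section{V-cycle optimal convergence}\label{sec:opt}

The proofs in \cite{ADS,TP} apply the Perron--Frobenius theorem to a map $f_s\mapsto f_{s+1}$ that is the same on all levels. When the zeros move, there is no such map. We prescribe instead a sequence of model symbols $G_s$. On each level we then correct the projector so that $f_s$ stays comparable with $G_s$.

Given nonnegative symbols $G_s$, write $\Omega_s=\Omega_{g_s}$ and $D_s=D_{g_s}$, and define the symbol
\[
M_s(x)=\prod_{x'\in\Omega_s(g_sx),\ x'\ne x}G_s(x') .
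\]
Such products over the mirror points are the customary projector symbols; see for instance \cite{DSS}.

\begin{defn}\label{defn:model}
Let $2\le\Lambda_0\le\Lambda_1\le\cdots$. The sequence $(G_s)$ is a \emph{model with bounds} $(\Lambda_s)$ for the factors $(g_s)$ if the following hold for every $s$.
\begin{enumerate}
\item[(M1)] The numbers $g_s^d$, $\|G_s\|_\infty$, $\|M_s\|_\infty$ and $\deg(D_sM_s)$ are at most $\Lambda_s$.
\item[(M2)] Every fiber $\Omega_s(y)$ contains a point $x^*$ such that $D_s(x^*)M_s(x^*)\ge1/\Lambda_s$, and $G_s\ge1/\Lambda_s$ at all its other points.
\item[(M3)] We have $\prod_{x\in\Omega_s(y)}G_s(x)=R_s(y)G_{s+1}(y)$, where $R_s$ is positive, even in each variable, and satisfies $\|\log R_s\|_\infty\le\log\Lambda_s$ and $\Lip(\log R_s)\le\Lambda_s$.
\end{enumerate}
\end{defn}

\begin{prop}\label{prop:feedback}
For every model there are symbols $p_s$ of degree at most $C_d\Lambda_s^{27}$, with $C_d$ depending only on $d$, that have the following property. If $aG_0\le f\le\kappa aG_0$ for some $a>0$ and $\kappa\ge1$, then
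\[
\gamma_{s,s+1}\le2\kappa^2\Lambda_s^{16}\qquad\text{for all }s .
\]
\end{prop}

\begin{proof}
We may assume $a=1$. We take
\[
p_s(x)=M_s(x)\,\alpha_s(g_sx),
\]
with positive symbols $\alpha_s$ to be chosen. Define $\psi_0=1$ and
\[
\sigma_s(y)=\sum_{x\in\Omega_s(y)}(D_sM_s\psi_s)(x),\qquad\psi_{s+1}=\alpha_s^2R_s\sigma_s .
\]
On $\Omega_s(y)$ the product $M_sG_s$ has the constant value $R_s(y)G_{s+1}(y)$. Hence the positive linear map $f_s\mapsto f_{s+1}$ of \eqref{eq:ft} takes $G_s\psi_s$ to $G_{s+1}\psi_{s+1}$. It follows that
\begin{equation}\label{eq:compare}
G_s\psi_s\le f_s\le\kappa G_s\psi_s .
\end{equation}

\emph{Choice of $\alpha_s$.} We arrange by induction that $\psi_s$ is positive, is even in each variable, and satisfies
\begin{equation}\label{eq:induction}
\|\log\psi_s\|_\infty\le3\log\Lambda_s,\qquad\Lip(\log\psi_s)\le12\sqrt d\,\Lambda_s^{10}.
\end{equation}
Assume this for $s$, and write $\Lambda=\Lambda_s$. By (M1) and (M2), the sum of $D_sM_s$ over a fiber lies in $[\Lambda^{-1},\Lambda]$. Thus $\Lambda^{-4}\le\sigma_s\le\Lambda^4$. Bernstein's inequality gives $|\nabla(D_sM_s)|\le\sqrt d\,\Lambda^2$. A fiber has at most $\Lambda$ points, given locally by $(y+2\pi l)/g_s$. So, almost everywhere,
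\[
|\nabla\sigma_s|\le\tfrac12\Lip(\log\psi_s)\,\sigma_s+\sqrt d\,\Lambda^6 .
\]
The function $\ell=\log(R_s\sigma_s)$ therefore satisfies
\[
\|\ell\|_\infty\le5\log\Lambda,\qquad
\Lip(\ell)\le\Lambda+6\sqrt d\,\Lambda^{10}+\sqrt d\,\Lambda^{10}\le8\sqrt d\,\Lambda^{10}.
\]

Let $\alpha_s$ be the Fej\'er mean of $e^{-\ell/4}$ of degree $N$ in each variable. It is a positive symbol. Being an average of translates of $e^{-\ell/4}$, it satisfies $\Lip(\log\alpha_s)\le\frac14\Lip(\ell)$. The first absolute moment of the Fej\'er kernel is $O_d(N^{-1/2})$, while $\Lip(e^{-\ell/4})\le2\sqrt d\,\Lambda^{45/4}$ and $e^{-\ell/4}\ge\Lambda^{-5/4}$. Hence
\[
\|\alpha_se^{\ell/4}-1\|_\infty=O_d(\Lambda^{13}N^{-1/2}).
\]
We choose $N=O_d(\Lambda^{26})$ so that $\|\log\alpha_s+\ell/4\|_\infty\le\frac14\log2$. Then $\deg p_s\le\Lambda+\Lambda N\le C_d\Lambda^{27}$. Since $\log\psi_{s+1}=\ell+2\log\alpha_s$, we obtain
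\begin{gather*}
\|\log\psi_{s+1}\|_\infty\le\tfrac12\|\ell\|_\infty+\tfrac12\log2\le3\log\Lambda,\\
\Lip(\log\psi_{s+1})\le\tfrac32\Lip(\ell)\le12\sqrt d\,\Lambda^{10}.
\end{gather*}
As $\Lambda\le\Lambda_{s+1}$, this proves \eqref{eq:induction} for $s+1$. Note that $\alpha_s$ removes only half of $\ell$, which is why the Lipschitz bound reproduces itself.

\emph{Bound on $\gamma_{s,s+1}$.} By \eqref{eq:compare} and \eqref{eq:induction} we can write $f_s=G_s\chi$ with $\Lambda^{-3}\le\chi\le\kappa\Lambda^3$. In particular $\|f_s\|_\infty\le\kappa\Lambda^4$. Fix a fiber, and let $x^*$ be as in (M2). Each point $x\ne x^*$ contributes at most $\Lambda^4$ to the sum in \eqref{eq:gamma}, so together they contribute at most $\Lambda^5$.

If $f_s(x^*)=0$, there is no further term. Otherwise $M_sG_s$ is a positive constant on the fiber. The weights $w_{s,s+1}$ on the fiber then sum to one and are proportional to $D_sM_s\chi$. For $x\ne x^*$ we have $M_s(x)=M_s(x^*)G_s(x^*)/G_s(x)\le\Lambda^2G_s(x^*)$. Since $D_s$ sums to one,
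\[
\frac{1-w_{s,s+1}(x^*)}{f_s(x^*)}
\le\frac{\kappa\Lambda^5G_s(x^*)}{\Lambda^{-1}\chi(x^*)}\cdot\frac1{G_s(x^*)\chi(x^*)}
\le\kappa\Lambda^{12}.
\]
Hence $\gamma_{s,s+1}\le\kappa\Lambda^4(\Lambda^5+\kappa\Lambda^{12})\le2\kappa^2\Lambda^{16}$.
\end{proof}

It remains to find models. The essential condition is (M2), and we secure it through the choice of $g_s$. Changing the factor to avoid an exact coincidence of zeros and mirror points is the idea of \cite{DSS}. Here near coincidences must be avoided as well, on all levels and with a uniform margin. For real $\beta$ put
\[
\sep_g(\beta)=\min\{|\beta-2\pi l/g|:\ l\in\Z\setminus g\Z\}.
\]
This function is even and $2\pi$-periodic, and $\sep_g(0)=2\pi/g$.

\begin{lem}\label{lem:primes}
Let $\beta_1,\dots,\beta_N$ be real, and let $\bar g$ be the $(N+1)$th prime. There is a prime $g\le\bar g$ such that $\sep_g(\beta_i)\ge\pi/\bar g^2$ for all $i$.
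\end{lem}

\begin{proof}
Let $g\ne g'$ be primes not exceeding $\bar g$. If $g\nmid l$ and $g'\nmid l'$, then $|l/g-l'/g'|\ge1/\bar g^2$. So each $\beta_i$ rules out at most one of the $N+1$ primes.
\end{proof}

In one variable we use the root-powering (Graeffe) iterates of $f$, familiar from cyclic reduction \cite{BM}. They follow all complex roots of the symbol, and so they account for near-zeros too.

\begin{lem}\label{lem:uni}
Let $d=1$ and $\deg f\le k$, where $k\ge1$. Let $\bar g$ be the $(k(k+1)/2+1)$th prime. There are primes $g_s\le\bar g$ and a model with the constant bounds $\Lambda_s=(6\bar g^2)^{2k+3}$, such that $G_0$ is a positive multiple of $f$.
\end{lem}

\begin{proof}
By the Fej\'er--Riesz theorem, $f(x)=a\prod_{j=1}^k|e^{\mathrm ix}-\zeta_j|^2$ with $a>0$ and $|\zeta_j|\le1$. Some $\zeta_j$ may be zero. As $f$ is even, the multiset of the $\zeta_j$ is invariant under conjugation. Hence
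\[
G_s(x)=\prod_{j=1}^k|e^{\mathrm ix}-\zeta_j^{n_s}|^2
\]
is a symbol. The identity $\prod_{x\in\Omega_g(y)}|e^{\mathrm ix}-\lambda|=|e^{\mathrm iy}-\lambda^g|$ gives (M3) with $R_s=1$. It also gives $M_s\le g_s^{2k}$. Since $G_s\le4^k$ and $\deg(D_sM_s)\le(k+1)g_s$, condition (M1) holds whenever $g_s\le\bar g$.

Suppose that $g_0,\dots,g_{s-1}$ have been chosen. Put $\lambda_0=1$ and $\lambda_j=\zeta_j^{n_s}$ for $j\ge1$. Let $\vartheta_j$ be an argument of $\lambda_j$, chosen arbitrarily if $\lambda_j=0$. Choose $g=g_s$ by applying Lemma \ref{lem:primes} to the differences $\vartheta_i-\vartheta_j$, $0\le i<j\le k$.

Let $\eta=\pi/(2\bar g^2)$. Then $\sep_g(\vartheta_i-\vartheta_j)\ge2\eta$ for all $i,j$, including $i=j$. So a fiber has at most one point at distance less than $\eta$ from $\{\vartheta_0,\dots,\vartheta_k\}$. Let $x^*$ be that point, or any point of the fiber if there is none. For the other points $x$ of the fiber,
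\begin{equation}\label{eq:far}
|e^{\mathrm ix}-\lambda_j|\ge\sin\eta\ge\bar g^{-2}\qquad(0\le j\le k),
\end{equation}
and thus $G_s(x)\ge\bar g^{-4k}\ge1/\Lambda_s$.

Fix $j$, and let $x'$ be a point of the fiber nearest to $\vartheta_j$. Then $v=\lambda_je^{-\mathrm ix'}=re^{\mathrm i\phi}$ with $0\le r\le1$ and $|\phi|\le\pi/g$. We have $1-r\le1-r^g\le|1-v^g|$ and $|1-e^{\mathrm i\phi}|\le|1-e^{\mathrm ig\phi}|\le2|1-v^g|$. So $|1-v|\le3|1-v^g|$, and the product over the fiber satisfies
\[
\prod_{x\ne x'}|e^{\mathrm ix}-\lambda_j|=|1+v+\dots+v^{g-1}|\ge\tfrac13 .
\]
If $x'\ne x^*$, we exchange the factor at $x^*$, which is at most $2$, for the factor at $x'$, which obeys \eqref{eq:far}. In either case $\prod_{x\ne x^*}|e^{\mathrm ix}-\lambda_j|\ge1/(6\bar g^2)$. By \eqref{eq:D},
\[
D_s(x^*)M_s(x^*)=g^{-2}\prod_{j=0}^k\prod_{x\ne x^*}|e^{\mathrm ix}-\lambda_j|^2\ge(6\bar g^2)^{-2k-3}.
\]
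This proves (M2).
\end{proof}

Now let $d$ be arbitrary. We say that $f$ has \emph{elliptic zeros} if its zero set $Z\subset\T^d$ is finite and, near each $z\in Z$, $f(x)$ lies between two positive multiples of $|x-z|^{2q_z}$ for some positive integer $q_z$. This always holds for $d=1$. Put $Q=\sum_{z\in Z}q_z$ and
\begin{equation}\label{eq:Gmulti}
\varrho(x)=\frac1d\sum_{i=1}^d\sin^2\frac{x_i}2,\qquad G_s(x)=\prod_{z\in Z}\varrho(x-n_sz)^{q_z}.
\end{equation}
The $G_s$ are symbols, because the zeros and their orders are invariant under changes of sign of the coordinates. The ratio
\[
\kappa=\sup(f/G_0)\big/\inf(f/G_0),
\]
taken outside $Z$, is finite. Let $\mathcal B\subset\T$ consist of $0$ and of all the numbers $z_i$ and $z_i-z_i'$, where $z,z'\in Z$ and $1\le i\le d$.

\begin{lem}\label{lem:multi}
Let $g_s\le\bar g$ and $1\ge\eta_0\ge\eta_1\ge\dots>0$. Assume that $\sep_{g_s}(n_s\beta)\ge2\eta_s$ for all $s$ and all $\beta\in\mathcal B$. Then \eqref{eq:Gmulti} is a model with bounds $\Lambda_s=(2/\eta_s)^C$, where $C$ depends only on $d$, $Q$ and $\bar g$.
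\end{lem}

\begin{proof}
Condition (M1) is clear. For (M2), call $x$ \emph{close} if, for some $z\in Z$, every coordinate of $x-n_sz$ is at distance less than $\eta_s$ from $0$. Two distinct points of a fiber differ in some coordinate by $2\pi l/g_s$ with $g_s\nmid l$. By the hypothesis on $z_i-z_i'$, they cannot both be close.

If the fiber has a close point, let it be $x^*$. The hypothesis on $z_i$ gives $\sep_{g_s}(x_i^*)\ge\eta_s$ for all $i$, and \eqref{eq:D} gives $D_s(x^*)\ge\bar g^{-2d}(2\eta_s/\pi)^{2d\bar g}$. If there is no close point, choose $x^*$ with $D_s(x^*)\ge\bar g^{-d}$. In both cases $G_s\ge(\eta_s^2/(\pi^2d))^Q$ at the other points of the fiber. As $M_s(x^*)$ is a product of fewer than $\bar g^d$ such values, (M2) follows.

For (M3), put $r_g(y)=\varrho(y)^{-1}\prod_{x\in\Omega_g(y)}\varrho(x)$. This function is even in each variable, and is smooth and positive for $y\ne0$. Near $0$ it is a smooth positive function times
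\[
\frac{\varrho(y/g)}{\varrho(y)}=g^{-2}+\frac{\varrho(y/g)-g^{-2}\varrho(y)}{\varrho(y)} .
\]
The last numerator is smooth and $O(|y|^4)$, so the last fraction is $O(|y|^2)$ and has gradient $O(|y|)$. Hence $\log r_g$ extends to a Lipschitz function on $\T^d$. Condition (M3) holds with $R_s(y)=\prod_zr_{g_s}(y-n_{s+1}z)^{q_z}$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $f$ be a nonzero nonnegative symbol in $d$ variables. In each case below there are primes $g_0,g_1,\dots$ and symbols $p_0,p_1,\dots$, independent of $L$ and $m$, with the stated properties. The convergence bounds hold for the Richardson V-cycle for $A=C_m(f)$ with $\nu_s=1$, for every $L\ge1$ and every multiple $m$ of $n_L=g_0\cdots g_{L-1}$.
\begin{enumerate}
\item[(a)] If $d=1$ and $\deg f\le k$, where $k\ge1$, then, with an absolute constant $C$,
\[
g_s\le C(k+1)^3,\quad\deg p_s\le(k+1)^{Ck},\quad\|\MGM\|_A\le1-(k+1)^{-Ck}.
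\]
\item[(b)] If $f$ has elliptic zeros, then, with $C$ depending only on $d$ and $Q$,
\[
g_s\le C,\qquad\deg p_s\le C,\qquad\|\MGM\|_A\le1-\frac1{C\kappa^2}.
\]
\end{enumerate}
In both cases the method is optimal when the coarsest size $m_L$ is bounded.
\end{thm}

\begin{proof}
Suppose that we have a model with constant bounds $\Lambda$, and that $aG_0\le f\le\kappa aG_0$. Propositions \ref{prop:feedback} and \ref{prop:approx}, together with Theorem \ref{thm:abstract} for $t_j=j$, give $\deg p_s\le C_d\Lambda^{27}$ and
\[
\|\MGM\|_A^2\le1-\frac1{1+\kappa^2\Lambda^{16}}.
\]
For (a), use Lemma \ref{lem:uni}, for which $\kappa=1$. The $n$th prime is $O(n\log(n+1))$, so $\bar g=O((k+1)^3)$ and $\Lambda\le(k+1)^{O(k)}$.

For (b), choose $g_s$ successively by applying Lemma \ref{lem:primes} to the numbers $n_s\beta$, $\beta\in\mathcal B$. There are at most $1+d(Q+Q^2)$ of them. Then apply Lemma \ref{lem:multi} with $\eta_s=\pi/(2\bar g^2)$.

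The cost of a cycle is $O(m^d)$ by \eqref{eq:cost} below.
\end{proof}

\begin{rem}
Let $d=1$. If $Z=\{0\}$ and the zero has order $2q$, then Lemma \ref{lem:multi} applies with $g_s=2$, and $M_s$ is a multiple of $(1+\cos x)^q$. Apart from the factors $\alpha_s$, this is the method of \cite{TP}.

If $Z=\{\pm x^0\}$ with arbitrary $x^0$, the factors $2$ and $3$ suffice. Indeed, $\min\{\sep_g(\xi),\sep_g(2\xi)\}$ vanishes only at $\xi=\pi,\pm\pi/2$ for $g=2$, and only at $\xi=\pm\pi/3,\pm2\pi/3$ for $g=3$. The larger of these two continuous functions has a positive minimum on $\T$. We evaluate them at $\xi=n_sx^0$ to select $g_s$.
\end{rem}

The admissible sizes in Theorem \ref{thm:main} depend on $f$. For almost all locations of the zeros one can keep the sizes $2^Lm_L$, at the price of more work per unknown on the coarse levels. Call $\beta$ \emph{tame} if
\[
\inf_{s\ge0}2^{\varepsilon s}\sep_2(2^s\beta)>0\qquad\text{for every }\varepsilon>0 .
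\]
The number $0$ is tame, and by the Borel--Cantelli lemma so is almost every $\beta$. Suppose that $Z$ consists of a given number of points of $(0,\pi)^d$ and of their reflections. Each element of $\mathcal B$ is then $0$ or a nonzero integer linear form in the coordinates of these points. So the hypothesis of the next theorem holds for almost every choice of the points.

\begin{thm}\label{thm:ae}
Let $f$ have elliptic zeros, let all elements of $\mathcal B$ be tame, and let $g_s=2$ for all $s$. There are symbols $p_s$ and positive integers $\nu_s$, independent of $L$ and $m$, such that $\deg p_s+\nu_s=2^{o(s)}$ and the Richardson V-cycle satisfies
\[
\|\MGM\|_A\le1/\sqrt2
\]
for all $L\ge1$ and all $m=2^Lm_L$. The method is optimal when $m_L$ is bounded.
\end{thm}

\begin{proof}
Let $\eta_s$ be the minimum of $1$ and of the numbers $\frac12\sep_2(2^r\beta)$, for $r\le s$ and $\beta\in\mathcal B$. Then $1/\eta_s=2^{o(s)}$, so Lemma \ref{lem:multi} gives a model with $\Lambda_s=2^{o(s)}$. Take $p_s$ from Proposition \ref{prop:feedback} and $\nu_s=\lceil\kappa^2\Lambda_s^{16}\rceil$. By Proposition \ref{prop:approx}, Theorem \ref{thm:abstract} applies with $t_j=j$ and $\Gamma\le1$. The cost is $O(m^d)$ by \eqref{eq:cost}.
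\end{proof}

\section{Halving in the case $0<x^0<\pi$}\label{sec:halving}

We now determine what can be achieved without either modification. In this section $d=1$, and $f$ has exactly one zero in $[0,\pi]$. This zero is $x^0=\pi\theta$, where $0<\theta<1$, and has order $2q$. We write $\nz{\cdot}$ for the distance to the nearest integer.

\begin{defn}
A V-cycle as in \S\ref{sec:dct} is \emph{$N$-bounded} if the following hold on every level $s<L$. First, $g_s\le N$ and $\deg p_s\le N$. Second, the whole pre-smoothing and the whole post-smoothing each have an iteration matrix of the form $I-C_{m_s}(b)A_s$, where $b\ge0$ is a symbol with $\deg b\le N$ and $bf_s\le2$.
\end{defn}

The symbols may depend on $s$, $L$ and $m$. By \eqref{eq:ft}, the definition includes any bounded number of Richardson steps with a parameter in $(0,2/\|f_s\|_\infty]$.

\begin{prop}\label{prop:lower}
There is $C=C(f,N)$ such that every $N$-bounded V-cycle satisfies
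\[
\|\MGM^j\|_A\ge1-Cj^2\nz{n_t\theta}^{2q}
\]
for all $j\ge1$ and all $1\le t\le L$ with $n_t\theta\notin\Z$.
\end{prop}

\begin{proof}
Let $\delta=\nz{n_t\theta}=|n_t\theta-l|$, with $l\in\Z$. We may assume $\delta<\nz\theta$, since otherwise the claim is trivial for large $C$. Then $0<l<n_t$. So $\xi=\pi l/n_t$ is a grid point in $(0,\pi)$ different from $x^0$, and
\[
v=u_\xi=(e_\xi+e_{-\xi})/\sqrt2
\]
belongs to $\ran A$.

By Lemma \ref{lem:structure}, $P^0_tv$ is a multiple of $\Phi_{0,t}(\xi)^{1/2}(e_{\pi l}+e_{-\pi l})$. If $l$ is odd, the sum in parentheses vanishes on $\frac12+\Z$. If $l$ is even, then $\Phi_{0,t}(\xi)$ contains the factor $\prod_{r<t}D_{g_r}(n_r\xi)=D_{n_t}(\xi)=0$. Thus $W_s^Tv=0$ for all $s\ge t$, and $\Pi_Lv=0$.

Next consider a smoother on a level $s<t$. It acts as $I-K$, where $K=W_sC_{m_s}(b)W_s^T$ and $0\le K\le2I$. By Lemma \ref{lem:structure},
\[
\langle Kv,v\rangle\le2\Psi(\xi),\qquad\Psi(x)=b(n_sx)\Phi_{0,s}(x)f(x).
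\]
Formula \eqref{eq:ft} shows that $0\le\Psi(x)\le(bf_s)(n_sx)\le2$. The trigonometric polynomial $\Psi$ has degree at most $C_1n_s$, with $C_1=C_1(f,N)$, and it vanishes at $x^0$ to order at least $2q$. Taylor's formula and Bernstein's inequality give
\[
\Psi(\xi)\le2\big(C_1n_s|\xi-x^0|\big)^{2q}=2(\pi C_1\delta\,n_s/n_t)^{2q}.
\]

Write $E^j$ as a product of factors $I-K^{(i)}$, numbered in the order of execution, where $0\le K^{(i)}\le2I$. Since $n_s/n_t\le2^{s-t}$, the estimates above yield
\[
\varepsilon:=\sum_i\langle K^{(i)}v,v\rangle^{1/2}\le C_2\,j\,\delta^q,\qquad
\sum_i\|K^{(i)}v\|\le\sqrt2\,\varepsilon .
\]
Let $v_0=v$ and $v_i=(I-K^{(i)})v_{i-1}$. From $v_i-v=(I-K^{(i)})(v_{i-1}-v)-K^{(i)}v$ we get $\|v_i-v\|\le\sqrt2\,\varepsilon$. Therefore
\[
1-\langle E^jv,v\rangle=\sum_i\Big(\langle K^{(i)}v,v\rangle+\langle v_{i-1}-v,K^{(i)}v\rangle\Big)\le3\varepsilon^2 .\qedhere
\]
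\end{proof}

For halving and $j=1$, this bound is attained up to a constant. Put
\[
\Delta_L=\min_{1\le t\le L}\nz{2^t\theta}.
\]
Combined with the cutting operator, the projector symbols below are masks of exponential B-splines, as used in nonstationary subdivision \cite{DL}.

\begin{prop}\label{prop:upper}
Assume that $\theta$ is not a dyadic rational. Let $g_s=2$, $\nu_s=1$ and
\begin{equation}\label{eq:explicit}
p_s(x)=\big(\cos x+\cos(2^sx^0)\big)^{3q-1}(1+\cos x)^{q-1}.
\end{equation}
Then the Richardson V-cycle satisfies $\|\MGM\|_A\le1-c\,\Delta_L^{2q}$, where $c>0$ depends only on $f$.
\end{prop}

\begin{proof}
The constants implied by $\lesssim$ and $\asymp$ depend only on $f$. Put $r=2q-1$, $z_s=2^sx^0$, $Y_s=\{0,z_s,-z_s\}\subset\T$, and
\[
h_s(x)=\cos x-\cos z_s,\qquad H_s(x)=|h_s(x)\sin(x/2)| .
\]
We have $h_{s+1}(2x)=2h_s(x)(\cos x+\cos z_s)$ and $D_2(x)=\cos^2(x/2)$. Multiplying $p_s$ by a nonzero constant does not change the method. After such a scaling, the product defining $\Phi_{s,t}$ telescopes to
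\begin{equation}\label{eq:telescope}
\Phi_{s,t}(x)=\Big(\frac{h_t(y)}{h_s(x)}\Big)^{2q}\Big(\frac{H_t(y)}{H_s(x)}\Big)^{2r},
\qquad y=2^{t-s}x\notin Y_t .
\end{equation}

We shall use two elementary sums. Let $x_\xi$ be a point of $\Omega_g(y)$ nearest to $\xi\in\T$. Then $|x_\xi-\xi|=|y-g\xi|/g$, and the fiber has spacing $2\pi/g$. Hence, for $a\in\{2q,2r\}$,
\begin{equation}\label{eq:sums}
\sum_{x\in\Omega_g(y)\setminus\{x_\xi\}}|x-\xi|^{-a}\lesssim g^a,\qquad
\sum_{x\in\Omega_g(y)}|x-\xi|^{-a}\asymp g^a|y-g\xi|^{-a},
\end{equation}
where the second relation assumes $y\ne g\xi$.

\emph{Good levels.} Let $c_0=\min\{\nz\theta,1/4\}$, and call $s$ \emph{good} if $\nz{2^s\theta}\ge c_0$. Level $0$ is good. On a good level the three points of $Y_s$ are at least $\pi c_0$ apart, so that
\[
H_s(x)\asymp\operatorname{dist}(x,Y_s),\qquad|h_s(x)|\asymp\operatorname{dist}(x,\{\pm z_s\}).
\]
Since $f\asymp h_0^{2q}$, formulas \eqref{eq:ft}, \eqref{eq:telescope} and \eqref{eq:sums} give, for good $s$ and $y\notin Y_s$,
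\[
f_s(y)\asymp h_s(y)^{2q}H_s(y)^{2r}\sum_{2^sx=y}H_0(x)^{-2r}\asymp2^{2rs}h_s(y)^{2q}.
\]
By continuity, $f_s/\|f_s\|_\infty\asymp h_s^{2q}$ on all of $\T$.

\emph{Approximation between good levels.} Let $s<t$ be good, $g=2^{t-s}$ and $w=w_{s,t}$. We claim that $\gamma_{s,t}\lesssim g^{2q}$. Fix $y$. We must bound the sum of $(1-w(x))/h_s(x)^{2q}$ over the points $x\ne\pm z_s$ of $\Omega_g(y)$. By \eqref{eq:sums}, the points other than $x_{z_s}$ and $x_{-z_s}$ contribute $\lesssim g^{2q}$.

Let $x\ne\pm z_s$ be one of these two points, and let $\xi\in\{\pm z_s\}$ be nearest to $x$. If $|x-\xi|\ge\pi c_0/(2g)$, the term is again $\lesssim g^{2q}$. Otherwise $x=x_\xi$ and $0<|y-g\xi|<\pi c_0/2$. Then $y$ is at distance at least $\pi c_0/2$ from the other two points of $Y_t$. By \eqref{eq:telescope}, $w(x')/w(x)\asymp(H_s(x)/H_s(x'))^{2r}$ for all $x'$ in the fiber. Applying \eqref{eq:sums} to the three points of $Y_s$, we get
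\[
1-w(x)\lesssim H_s(x)^{2r}\sum_{x'\ne x}H_s(x')^{-2r}\lesssim(g|x-\xi|)^{2r}\le(g|x-\xi|)^{2q},
\]
because $r\ge q$ and $g|x-\xi|<1$. So this term is also $\lesssim g^{2q}$, and the claim follows.

\emph{Conclusion.} If a level $i$ is not good, then $\nz{2^{i+1}\theta}=2\nz{2^i\theta}>0$. So every good $s<L$ is followed by a next good level $t$, and
\[
\tfrac12\ge\nz{2^t\theta}=2^{t-s-1}\nz{2^{s+1}\theta}.
\]
Thus $2^{t-s}\le1/\Delta_L$. The monotonicity in Proposition \ref{prop:approx} now gives $\gamma_{s,\min\{t,L\}}\lesssim\Delta_L^{-2q}$. Apply Theorem \ref{thm:abstract}, taking for $t_0,\dots,t_{J-1}$ the good levels below $L$. We obtain $\Gamma\lesssim\Delta_L^{-2q}+\log_2(1/\Delta_L)\lesssim\Delta_L^{-2q}$.
\end{proof}

\begin{thm}\label{thm:rate}
Let $f$ be as in this section, with $\theta$ not a dyadic rational, and fix $N\ge4q$. For $m$ a multiple of $2^L$, let $\rho_{L,m}$ be the infimum of $\|\MGM\|_A$ over all $N$-bounded V-cycles with $g_s=2$. There are $c,C>0$, depending only on $f$ and $N$, such that
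\[
c\,\Delta_L^{2q}\le1-\rho_{L,m}\le C\,\Delta_L^{2q}.
\]
This order is attained by \eqref{eq:explicit}. Moreover, as $L\to\infty$ with $m_L$ bounded, the following hold.
\begin{enumerate}
\item[(i)] An optimal family of $N$-bounded V-cycles with $g_s=2$ exists if and only if the runs of equal digits in the binary expansion of $\theta$ have bounded length.
\item[(ii)] For almost every $\theta$ we have $1-\rho_{L,m}=L^{-2q+o(1)}$.
\item[(iii)] Let $(g_s)$ be any bounded sequence of factors fixed in advance. For almost every $\theta$, no family of $N$-bounded V-cycles with these factors is optimal.
\end{enumerate}
\end{thm}

\begin{proof}
The two-sided bound follows from Propositions \ref{prop:lower} and \ref{prop:upper}. Proposition \ref{prop:lower} also shows that no fixed number of iterations halves the error for all $L$, if the numbers $\nz{n_t\theta}$ are positive and have infimum zero. Since $\inf_t\nz{2^t\theta}>0$ exactly when the runs are bounded, we obtain (i).

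For (ii) we need $\Delta_L=L^{-1+o(1)}$ almost everywhere. This is the longest-run law of Erd\H os and R\'enyi \cite{ER}, and we recall the argument. Fix $0<\varepsilon<1$. The sets $\{\theta:\nz{2^t\theta}<t^{-1-\varepsilon}\}$ have summable measures. In the other direction, let $\ell=\lfloor(1-\varepsilon)\log_2L\rfloor$ with $L$ large. For the multiples $t$ of $\ell$ in $[1,L]$, the events that the digits $t+1,\dots,t+\ell$ all vanish are independent, and each implies $\Delta_L\le2^{-\ell}$. The probability that none occurs is at most $\exp(-\lfloor L/\ell\rfloor2^{-\ell})$, which is summable in $L$. Both bounds now follow from the Borel--Cantelli lemma.

For (iii), fix $0<\varepsilon<1/2$ and consider the set of $\theta$ with $\nz{n_t\theta}\ge\varepsilon$ for all $t\ge1$. As $n_t\to\infty$, this set fills at most the fraction $1-2\varepsilon$ of any interval. By the Lebesgue density theorem it has measure zero. So almost every $\theta$ is irrational with $\inf_t\nz{n_t\theta}=0$.
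\end{proof}

For example, halving is optimal for $x^0=\pi/3$, where $\Delta_L=1/3$ for all $L$. It fails, among $N$-bounded cycles, for almost every nearby zero.

\section{Computational costs and conclusions}\label{sec:cost}

By \eqref{eq:ft}, the degrees of $f_s$ and $p_s$ are at most
\[
N_s=\max\Big\{\deg f,\ 2+2\max_{r\le s}\deg p_r\Big\}.
\]
A product with $A_s$ or with $C_{m_s}(p_s)$ is a convolution with at most $(2N_s+1)^d$ coefficients, and a product with $T_s$ costs $O(m_s^d)$. Since $m_s\le2^{-s}m$, one Richardson V-cycle with bounded $m_L$ takes
\begin{equation}\label{eq:cost}
O\Big(m^d\sum_{s\ge0}2^{-sd}\,\nu_s\,(2N_s+1)^d\Big)
\end{equation}
operations. The series converges whenever $N_s+\nu_s=2^{o(s)}$. This covers Theorems \ref{thm:main} and \ref{thm:ae} and Proposition \ref{prop:upper}. The factors and the symbols do not depend on $m$, and we have not counted the work of computing them.

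With one Richardson step per level, the gap in Theorem \ref{thm:main}(a) must decay at least exponentially in $k$. To see this, take $f=(1-\cos x)^k$ and $\xi=\pi/g_0\le\pi/2$. As in the proof of Proposition \ref{prop:lower}, $P^0_1u_\xi=0$ for every $p_0$. Hence $\|\MGM\|_A\ge1-f(\xi)/\|f\|_\infty\ge1-2^{-k}$. We do not know whether $(k+1)^{-Ck}$ can be replaced by $e^{-Ck}$.

The restriction on the location of the zeros in \cite{TP} can thus be removed if the coarsening factors follow the symbol. With bounded stencils and smoothing, it cannot be removed for any bounded sequence of factors fixed in advance. Our degree bounds for the correcting factors $\alpha_s$ are crude, and we have not tested the methods numerically. Finding projectors of small degree with the same properties, and treating multivariate symbols with non-elliptic zeros, are not addressed here.

\end{document}
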